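# Fast Approximation Algorithms for Linear Programs with Coefficients of Both Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Packing and covering linear programs can be solved to within a factor of $1+\epsilon$ in nearly linear time, whatever their width. We remove the restriction on signs. Take any system of $m$ linear inequalities in $n$ nonnegative variables with given upper bounds, and write each inequality with nonnegative terms on both sides. Our algorithms either prove the system infeasible, or find a point at which every left side is at most $1+\epsilon$ times the right side, plus $\delta$ times the largest possible term of that inequality. For an input of size $N$, and up to logarithmic factors, this takes $N\epsilon^{-2}\log\delta^{-1}$ operations deterministically, and $(N+(m+n)\epsilon^{-2})\log\delta^{-1}$ expected operations with randomization.

For multistage production programs with nonnegative data, we obtain an exactly feasible, $(1-\epsilon)$-optimal solution in time nearly linear in $N$, polynomial in $\epsilon^{-1}$ and the number of stages, and independent of the magnitudes of the coefficients. Applications include zero-sum game trees of any depth with perfect recall, finite-horizon Markov decision problems with linear side constraints, and linear separation with a margin.

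## 1 Introduction

By moving terms across the inequality sign, any system of linear inequalities over a box can be put in the following form.

GENERAL: $\exists?\,x$ with $0\le x\le u$ and $f_i(x)\le g_i(x)$, $i=1,\dots,m$, where $u\in\mathbf R^n$ is positive, and $f_i,g_i$ are affine functions with nonnegative coefficients and nonnegative constant terms.

The *scale* $w_i$ of inequality $i$ is its largest single term at $x=u$. For $0<\epsilon,\delta\le1/2$, a point $x$ of the box is an *$(\epsilon,\delta)$-approximate solution* if

$$f_i(x)\le(1+\epsilon)\,g_i(x)+\delta w_i,\qquad i=1,\dots,m.\tag{1}$$

Our running times depend only logarithmically on $\delta^{-1}$, so the last term can be made very small. If $g_i$ is constant, we have a packing constraint; if $f_i$ is constant, a covering constraint. In those cases (1) is, apart from the last term, the usual notion of approximation. In general it is a componentwise backward error, as studied by Oettli & Prager [19] for linear equations.

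Plotkin, Shmoys & Tardos [20] gave Lagrangean relaxation algorithms for packing, for covering, and for inequalities of arbitrary sign. Their running times depend on the *width* $\rho$, which compares the largest deviation of a constraint over the whole domain with a tolerance fixed in advance. For arbitrary signs they use $O(\rho^2\epsilon^{-2}\log(m\rho\epsilon^{-1}))$ iterations. Later methods for signed matrices, such as Sherman's [21], improve the exponents but remain polynomial in a width parameter.

For explicit packing and covering problems, the width has since been eliminated. Luby & Nisan [16] did this for the pure problems, and Young [23, 24] for simultaneous packing and covering. A few special families with negative entries have also been treated, including covering with upper bounds [10] and facility location [24]. Many natural constraints, however, have arbitrary sums of variables on both sides. Consumption in one period may not exceed production in the previous one; the probability of leaving a state equals the probability of entering it. To our knowledge, no nearly linear algorithm without polynomial dependence on the width has been published for such constraints.

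We give one for all of GENERAL. Let $N$ be the number of nonzero coefficients plus $m+n$. The notation $O^*$ hides factors polynomial in $\log(N\epsilon^{-1}\log\delta^{-1})$, and $L=\log\delta^{-1}$. Figure 1 lists the results.

| Problem | Deterministic time | Expected randomized time | Guarantee |
|---|---|---|---|
| Inequalities over a box | $O^*(NL\epsilon^{-2})$ | $O^*(NL+(m+n)L\epsilon^{-2})$ | (1) |
| $d$-stage program, nonnegative data | $O^*(Nd^3\epsilon^{-2})$ | $O^*(Nd+(m+n)d^3\epsilon^{-2})$ | feasible, $(1-\epsilon)$-optimal |
| Zero-sum game tree, perfect recall, nonnegative payoffs | $O^*(N\epsilon^{-2})$ | same | $1-\epsilon$ times the value |
| Constrained Markov decision problem, horizon $H$ | $O^*(NLH^2\epsilon^{-2})$ | $O^*(NL+(m+n)LH^2\epsilon^{-2})$ | a policy satisfying (1) |

Figure 1: Running times obtained in this paper.

Koufogiannakis & Young [15] obtained the bound $O^*(N+(m+n)\epsilon^{-2})$ for pure packing and covering. For simultaneous packing and covering, which is a 2-stage program, Young [24] obtained $O^*(N\epsilon^{-2})$, and Chekuri & Quanrud [5] obtained $O^*(N\epsilon^{-1}+m\epsilon^{-2}+n\epsilon^{-3})$. Our randomized bound improves on both. For the pure problems, $O^*(N\epsilon^{-1})$ is known [1, 22], now also in parallel [7]; on sparse inputs this is faster than our algorithms.

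Guarantee (1) is weak when the two sides of an inequality must cancel to high accuracy. By itself it does not bound the error in an objective function. Section 3 shows that it yields exact solutions when the system has a relative margin, and Section 4 shows that it yields feasible, nearly optimal solutions of multistage programs.

The algorithms only increase variables. For each inequality they keep the accumulated left side $D_i$ and right side $S_i$, and they penalize a high power of the *ratio* $D_i/S_i$. Unlike the penalties used for packing and covering, this one moves both up and down. However, it changes appreciably only when $D_i$ or $S_i$ grows by an appreciable factor, which can happen only a few times. Similarly, the increase of the potential function can be charged to the growth of $\sum_i\ln S_i$. Neither argument needs a bound on the width.

Several ingredients are borrowed. Steps of nonuniform size come from Garg & Könemann [11], and delayed updating of penalties from Young [24]. The symmetric formulation goes back to Gale, Kuhn & Tucker [9], and the use of symmetry to cancel the derivative of a potential to Brown & von Neumann [4]. The randomized version follows the sampling approach of [12, 15] and uses the approximate counters of Morris [18].

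We count arithmetic operations on real numbers. The randomized algorithm also draws uniform and exponential random variables at unit cost. Once the input is scaled, the main loop of the deterministic algorithm needs only $O(\log(N\epsilon^{-1}\delta^{-1}))$ bits per number. For explicit programs and guarantee (1), this answers the question about precision raised in [20]. Kolmogorov [14] recently gave a finite-precision implementation of a width-dependent method.

## 2 The Symmetric Problem

All of our results will be derived from a special case that always has a solution.

SYMMETRIC: given an $n\times n$ matrix $K\ne0$ with entries in $[0,1]$, find $z\ge0$ with $\sum_jz_j=1$ and $Kz\le(1+\epsilon)K^tz+\delta\mathbf 1$.

In this section $N$ is $n$ plus the number of nonzero entries of $K$. Set $M=2/\delta$ and $\Lambda=\ln(5M)$. Let $p$ be the least positive integer such that

$$e^{\epsilon p/4}\ge2^{14}\,np\Lambda/\epsilon,\tag{2}$$

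and let $\eta=\epsilon/(256p)$. Then $p=O(\epsilon^{-1}\log(n\Lambda\epsilon^{-1}))$ and $\eta^{-1}=O^*(\epsilon^{-2})$.

**The Potential Function.** For $z\ge0$, define

$$D_i=1+(Kz)_i,\qquad S_i=1+(K^tz)_i,\qquad r_i=D_i/S_i.$$

The potential is $\Phi=\sum_ir_i^p$, and the *penalty* of row $i$ is

$$y_i=r_i^p/D_i=r_i^{p-1}/S_i.$$

**Lemma 2.1** If $\sum_jz_j\ge M$ and $r_i\le1+\epsilon$ for all $i$, then $z/\sum_jz_j$ solves SYMMETRIC.

*Proof:* We have $Kz\le(1+\epsilon)K^tz+2\cdot\mathbf 1$. Divide by $\sum_jz_j\ge2/\delta$. ∎

We shall use the following consequence of the convexity of $r^p$. For all $r,\beta\ge0$,

$$p\,r^{p-1}(\beta-r)\le\beta^p-r^p\le\beta^p.\tag{3}$$

**The Algorithm.** Procedure GROW (Figure 2) stores an estimate $\hat y_i$ of each penalty. To *refresh* row $i$ is to set $\hat y_i$ to any number between $y_i$ and $e^{\epsilon/16}y_i+1/(2M)$. An index $j$ is *eligible* if $(K^t\hat y)_j\le(K\hat y)_j$. Since $\hat y>0$ and $\hat y^tK^t\hat y=\hat y^tK\hat y$, some index is always eligible.

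> GROW$(K,\epsilon,\delta)$
>
> Set $z\leftarrow0$ and refresh every row.
>
> **While** $\sum_jz_j<M$:
> 1. Choose an eligible $j$, and set $z_j\leftarrow z_j+\eta(1+z_j)$.
> 2. Refresh each row $i$ for which $D_i$ or $S_i$ has grown by a factor of at least $1+\eta$ since its last refresh.
>
> **Return** $z/\sum_jz_j$.

Figure 2: Procedure GROW.

For the analysis, regard step 1 as a continuous increase of $z_j$. Since $M\ge4$, we always have $D_i,S_i\le1+M+\eta(1+M)\le2M$.

**Lemma 2.2** At every moment, $e^{-\epsilon/8}y_i\le\hat y_i\le e^{\epsilon/8}y_i+1/(2M)$.

*Proof:* One step increases $D_i$ by
$$\eta K_{ij}(1+z_j)\le\eta(1+K_{ij}z_j)\le\eta D_i,$$
and similarly for $S_i$. Hence each has grown by a factor of at most $(1+\eta)^2$ since the last refresh. Thus $y_i=D_i^{p-1}/S_i^p$ has changed by a factor of at most $(1+\eta)^{2p}\le e^{\epsilon/128}$ in either direction. ∎

The next lemma is the main step of the analysis.

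**Lemma 2.3** Throughout GROW, $\Phi\le e^{\epsilon p/2}$.

*Proof:* While $z_j$ increases, $dD_i=K_{ij}\,dz_j$ and $dS_i=K_{ji}\,dz_j$, and

$$d\Phi=p\sum_iy_i\,(dD_i-r_i\,dS_i).$$

Eligibility of $j$ says that $\sum_i\hat y_i\,dD_i\le\sum_i\hat y_i\,dS_i$. Put $\beta=e^{\epsilon/4}$. By Lemma 2.2 and $S_i\le2M$,

$$\sum_iy_i\,dD_i\le e^{\epsilon/8}\sum_i\hat y_i\,dS_i\le\beta\sum_iy_i\,dS_i+2\sum_i\frac{dS_i}{S_i}.$$

Substituting $y_i=r_i^{p-1}/S_i$ and using (3), we get

$$d\Phi\le\sum_i\left(p\,r_i^{p-1}(\beta-r_i)+2p\right)\frac{dS_i}{S_i}\le(\beta^p+2p)\sum_id\ln S_i.$$

Initially $\Phi=n$, and each $\ln S_i$ increases from $0$ to at most $\Lambda$. Therefore
$$\Phi\le n+n(\beta^p+2p)\Lambda\le4np\Lambda\beta^p,$$
which is at most $e^{\epsilon p/2}$ by (2). ∎

**Theorem 2.4** GROW solves SYMMETRIC in $O^*(NL\epsilon^{-2})$ time.

*Proof:* Lemma 2.3 gives $r_i\le e^{\epsilon/2}\le1+\epsilon$, so the output is correct by Lemma 2.1.

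Maintain $D$, $S$, the vector $K^t\hat y-K\hat y$, and a doubly linked list of eligible indices. Increasing $z_j$ takes time proportional to one plus the number of nonzeros in row $j$ and column $j$. So does refreshing row $j$, apart from $O(\log p)$ multiplications.

Each increase multiplies $1+z_j$ by $1+\eta$, and each refresh after the first follows such a growth of $D_j$ or $S_j$. These three quantities are nondecreasing and stay in $[1,2M]$. Hence each operation occurs $O(\Lambda/\eta)$ times for each $j$. Summing over $j$ gives the bound. ∎

**Limited Precision.** Changing the entries of $K$ by at most $\delta/4$ changes each coordinate of $Kz$ and $K^tz$ by at most $\delta/4$ when $\sum_jz_j=1$. We may therefore round $K$ to $O(L)$ bits and run GROW with $\delta/4$ in place of $\delta$.

Round each step down to a multiple of a fixed power of two in $(\eta/4,\eta/2]$. This at most halves the step, so the analysis is unchanged up to a constant. Compute penalties by repeated squaring, rounding upward, and store them as multiples of a fixed power of two in $(1/(4M),1/(2M)]$. The definition of a refresh allows this. Finally, $y_i\le\Phi\le e^{\epsilon p/2}$, which is polynomial in $n\Lambda/\epsilon$ by the minimality of $p$. Thus all stored numbers have $O(\log(n\epsilon^{-1}\delta^{-1}))$ bits, and eligibility is tested exactly.

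**Randomized Version.** To avoid scanning a row and a column at each step, we replace $D_i$ and $S_i$ by counters $\tilde D_i$ and $\tilde S_i$. They start at 1, and a *jump* multiplies one counter by $1+\eta$. Now define

$$\tilde r_i=\tilde D_i/\tilde S_i,\qquad y_i=\tilde r_i^p/\tilde D_i,\qquad\tilde\Phi=\sum_i\tilde r_i^p.$$

The algorithm simulates the following process in continuous time.

- The vector $z$ starts at $0$ and grows at velocity $y$.
- The counter $\tilde D_i$ jumps at rate $(Ky)_i/(\eta\tilde D_i)$.
- The counter $\tilde S_i$ jumps at rate $\lambda_i=(K^ty)_i/(\eta\tilde S_i)$.
- The process stops when some counter is at least $4M$.

The total rate is positive because $K\ne0$. No counter exceeds $5M$, so each jumps at most $2\Lambda/\eta$ times. Let $J=3n\Lambda/\eta$. By (2), $16J\le e^{\epsilon p/4}$.

**Lemma 2.5** With probability at least $3/4$, the process stops with $\tilde r_i\le e^{\epsilon/4+\epsilon/256}$ for all $i$.

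*Proof:* Put $\beta=(1+\eta)^p\le e^{\epsilon/256}$. A jump of $\tilde D_i$ multiplies $\tilde r_i^p$ by $\beta$, and a jump of $\tilde S_i$ divides it by $\beta$. Jumps of the first kind increase $\tilde\Phi$ at expected rate

$$\frac{\beta-1}{\eta}\,y^tKy=\frac{\beta-1}{\eta}\,y^tK^ty=(\beta-1)\sum_i\lambda_i\tilde r_i^{p-1}.$$

Jumps of the second kind decrease it at expected rate $(1-\beta^{-1})\sum_i\lambda_i\tilde r_i^p$. By (3), the net rate is

$$\frac{\beta-1}{\beta}\sum_i\lambda_i\tilde r_i^{p-1}(\beta-\tilde r_i)\le\beta^p\sum_i\lambda_i.$$

The counters form a finite Markov chain. The expected time integral of $\sum_i\lambda_i$ equals the expected number of jumps of the second kind, which is at most $J$. So the expected final potential is at most $n+\beta^pJ\le2\beta^pJ$. By Markov's inequality, with probability at least $3/4$ the final potential is at most $8\beta^pJ\le\beta^pe^{\epsilon p/4}$. ∎

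**Lemma 2.6** With probability at least $3/4$, the process stops with $\sum_jz_j\ge M$ and $r_i\le e^{\epsilon/4}\tilde r_i$ for all $i$.

*Proof:* Give $\tilde D_i$ the *clock* $T=(Kz)_i$, and $\tilde S_i$ the clock $T=(K^tz)_i$. A counter of value $c$ jumps at rate $1/(\eta c)$ per unit of its clock. We can therefore construct the process by drawing in advance, for each counter, independent exponential variables $E_0,E_1,\dots$ of mean 1. Its $k$th jump occurs when its clock reaches

$$T_k=\sum_{l<k}a_lE_l,\qquad a_l=\eta(1+\eta)^l.$$

Let $c=(1+\eta)^k$. Then $\sum_{l<k}a_l=c-1$ and $a_l\le\eta c$. Since $-s-\ln(1-s)\le s^2$ for $|s|\le1/2$, for $|\theta|\le1/(2\eta c)$ we have

$$\mathbf E\,e^{\theta(1+T_k-c)}\le e^{\theta^2\sum_la_l^2}\le e^{\theta^2\eta c^2}.$$

Take $\alpha=\epsilon/16$ and $\theta=\pm\alpha/(2\eta c)$. Markov's inequality gives

$$\Pr\left[\,|1+T_k-c|\ge\alpha c\,\right]\le2e^{-\alpha^2/(4\eta)}=2e^{-\epsilon p/4}.$$

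There are $2n$ counters, and only indices $1\le k\le3\Lambda/\eta$ matter. So the probability that any of these events occurs is at most $4Je^{-\epsilon p/4}\le1/4$.

Suppose that none occurs. While a counter equals $c=(1+\eta)^k$, its clock lies in $[T_k,T_{k+1}]$, and so

$$(1-\alpha)c\le1+T\le(1+\alpha)(1+\eta)c.$$

Hence $r_i/\tilde r_i\le(1+\alpha)(1+\eta)/(1-\alpha)\le e^{4\alpha}=e^{\epsilon/4}$. The counter that stops the process has $1+T\ge3M$, and $T\le\sum_jz_j$. Thus $\sum_jz_j\ge M$. ∎

**Theorem 2.7** SYMMETRIC can be solved in $O^*(NL+nL\epsilon^{-2})$ expected time.

*Proof:* With probability at least $1/2$ the conclusions of both lemmas hold. Then $r_i\le e^{0.51\epsilon}\le1+\epsilon$, and Lemma 2.1 applies. We check the result in $O(N)$ time and repeat if necessary.

It remains to simulate the process. Let $\bar D_i$ and $\bar S_i$ be the counters rounded down to powers of two. For each $j$, keep a binary tree of partial sums with a leaf of weight $K_{ij}/\bar D_i$ for $\tilde D_i$ and a leaf of weight $K_{ji}/\bar S_i$ for $\tilde S_i$, omitting zero weights. Let $\sigma_j$ be its total weight. One further tree holds the numbers $y_j\sigma_j$.

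Repeatedly advance time by an exponential variable of rate $\sum_jy_j\sigma_j/\eta$. Sample $j$ with probability proportional to $y_j\sigma_j$, and sample a leaf of tree $j$ by weight. The corresponding counter jumps with probability $\bar D_i/\tilde D_i$ or $\bar S_i/\tilde S_i$, respectively. This gives exactly the required rates.

A sample causes a jump with probability greater than $1/2$, so the expected number of samples is at most $4J$. A jump changes only one penalty $y_i$. We update $z_i$ only when $y_i$ changes and at the end. Thus a sample costs $O^*(1)$, apart from changes to the rounded counters. Each rounded counter changes $O(\Lambda)$ times, so updating all affected leaves and trees costs $O(N\Lambda\log N)$ in total. ∎

## 3 The General Problem

We reduce GENERAL to SYMMETRIC by placing the system and its dual in one matrix.

**Theorem 3.1** For any instance of GENERAL and any $0<\epsilon,\delta\le1/2$, we can either find an $(\epsilon,\delta)$-approximate solution or prove that no exact solution exists. This takes $O^*(NL\epsilon^{-2})$ time deterministically, or $O^*(NL+(m+n)L\epsilon^{-2})$ expected time. In both cases the answer is always correct.

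*Proof:* Discard inequalities of scale zero, and rescale so that $u=\mathbf 1$ and every $w_i=1$. Multiply the constant terms by a new variable $x_0$, and append the inequalities $x_j\le x_0$, $j=1,\dots,n$. The system becomes $Fx\le Gx$, where $F$ and $G$ have entries in $[0,1]$. Put

$$\epsilon_1=\frac\epsilon9,\qquad\delta_1=\frac{\delta}{72n^2},\qquad\delta_2=\frac{\delta_1}{5(n+1)}.$$

Obtain $\hat G$ from $(1+\epsilon_1)G$ by adding $\delta_1$ to every entry of column 0, and let

$$K=\frac12\begin{pmatrix}0&\hat G^t\\F&0\end{pmatrix}.$$

This matrix has order $O(m+n)$, has $O(N)$ nonzeros, and has entries in $[0,1]$. Solve SYMMETRIC with parameters $\epsilon_1,\delta_2$, using Theorem 2.4 or 2.7. The solution $z=(\xi,\pi)$ satisfies

$$\hat G^t\pi\le(1+\epsilon_1)F^t\pi+2\delta_2\mathbf 1,\qquad F\xi\le(1+\epsilon_1)\hat G\xi+2\delta_2\mathbf 1.\tag{4}$$

Suppose first that $\sum_i\pi_i\ge1/2$. If $x^*$ were an exact solution, with $x_0^*=1$, then multiplying the first system in (4) by $x^*$ would give

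$$(1+\epsilon_1)\pi^tGx^*+\delta_1/2\le(1+\epsilon_1)\pi^tFx^*+2\delta_1/5.$$

This contradicts $Fx^*\le Gx^*$. So $\pi$ proves infeasibility.

Otherwise $\sum_j\xi_j>1/2$. Let $\kappa=1+\epsilon/3$. Since $\xi_0\le1$ and $(1+\epsilon_1)^2\le\kappa$, the second system gives
$$F\xi\le\kappa G\xi+2\delta_1\mathbf 1.$$
The appended rows then imply $\xi_j\le2\xi_0+2\delta_1$. Summing, we get $1/2\le3n\xi_0+1/4$, so $\xi_0\ge1/(12n)$.

Let $x'=\xi/\xi_0$ and $\theta=24n\delta_1$. Then $Fx'\le\kappa Gx'+\theta\mathbf 1$. Set $x_j=\min(x_j',1)$. The appended rows give $x_j\le x_j'\le\kappa x_j+\theta$, and $x_0=x_0'=1$. Therefore

$$Fx\le Fx'\le\kappa^2Gx+(2n+1)\theta\mathbf 1\le(1+\epsilon)Gx+\delta\mathbf 1.\qquad∎$$

**Exact Solutions.** A relative margin lets us remove the error altogether.

**Corollary 3.2** Suppose that some point of the box satisfies $(1+\epsilon)f_i(x)+\delta w_i\le g_i(x)$ for all $i$. Then an exact solution of GENERAL can be found within the time bounds of Theorem 3.1.

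*Proof:* Apply Theorem 3.1 to these tightened inequalities with parameters $\epsilon$ and $\delta/2$. Their scales are at most $2w_i$. Hence the output satisfies $(1+\epsilon)f_i(x)+\delta w_i\le(1+\epsilon)g_i(x)+\delta w_i$. ∎

## 4 The Multistage Problem

We next consider a class of optimization problems for which neither upper bounds nor a margin need be supplied.

MULTISTAGE: maximize $cx$ subject to $Ax\le b+Cx$ and $x\ge0$, where $A,C,b,c$ are nonnegative and $A$ has no zero column.

Think of rows as goods and variables as activities. Activity $j$ consumes column $j$ of $A$ and produces column $j$ of $C$. Say that $j$ *supplies* $j'$ if $C_{ij}>0$ and $A_{ij'}>0$ for some $i$. The program has *$d$ stages* if every sequence of variables, each supplying the next, has at most $d$ terms. In particular, the relation must be acyclic.

Pure packing has one stage. Maximizing $\lambda$ subject to $Ax\le b$ and $\lambda\hat b\le\hat Ax$ has two. Production plans over many periods, with joint products and alternative technologies, give programs with many stages.

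Let $\ell(j)\le d$ be the length of the longest supply sequence ending at $j$. Let $k(i)$ be the largest $\ell(j)$ with $C_{ij}>0$, or 0 if there is none. Then $A_{ij}>0$ implies $\ell(j)>k(i)$. In topological order, define

$$s_i=b_i+\sum_jC_{ij}u_j,\qquad u_j=\min\{s_i/A_{ij}:A_{ij}>0\}.$$

All of this takes $O(N)$ time. By induction, every feasible $x$ satisfies $x\le u$. Delete the variables with $u_j=0$, and then the rows with $s_i=0$, which have become empty. Over the box $[0,u]$, the scale of row $i$ is at most $s_i$. Let $\tau=(2n)^{-d}$.

**Lemma 4.1** The point $x^\circ$ given by $x_j^\circ=u_j(2n)^{-\ell(j)}$ satisfies row $i$ with slack at least $\tau s_i/2$. Consequently the optimum lies between $\tau cu$ and $cu$.

*Proof:* Since $A_{ij}u_j\le s_i$, we have
$$(Ax^\circ)_i\le ns_i(2n)^{-k(i)-1}=\tfrac12s_i(2n)^{-k(i)}.$$
On the other hand, $(b+Cx^\circ)_i\ge s_i(2n)^{-k(i)}$. Finally, $x^\circ\ge\tau u$. ∎

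**Theorem 4.2** For a $d$-stage program and $0<\epsilon\le1/2$, a feasible solution of value at least $1-\epsilon$ times the optimum can be found in $O^*(Nd^3\epsilon^{-2})$ time deterministically, or in $O^*(Nd+(m+n)d^3\epsilon^{-2})$ expected time. These bounds do not depend on the magnitudes of the coefficients.

*Proof:* We may assume that $cu>0$ and $d\le n$. For a target $\lambda\in[\tau cu,cu]$, add the inequality $\lambda\le cx$, whose scale is at most $cu$. Apply Theorem 3.1 with $\epsilon'=\epsilon/(8d)$ and $\delta=\epsilon\tau/16$. Either we learn that the optimum is less than $\lambda$, or we obtain $x$ with

$$Ax\le(1+\epsilon')(b+Cx)+\delta s,\qquad(1+\epsilon')cx\ge(1-\epsilon/16)\lambda.$$

In the second case, set $x_j'=(1+\epsilon')^{-\ell(j)}x_j$. Then

$$
\begin{aligned}
(Ax')_i&\le(1+\epsilon')^{-k(i)-1}(Ax)_i\\
&\le(1+\epsilon')^{-k(i)}(b+Cx)_i+\delta s_i\le(b+Cx')_i+\delta s_i.
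\end{aligned}
$$

By Lemma 4.1, the point $(1-\epsilon/8)x'+(\epsilon/8)x^\circ$ is feasible. Its value is at least

$$(1-\epsilon/8)(1+\epsilon')^{-d-1}(1-\epsilon/16)\lambda\ge(1-\epsilon/2)\lambda.$$

Now use bisection on the targets $\tau cu\,(1-\epsilon/2)^{-h}$, $h=0,1,\dots$, up to the first one that exceeds $cu$. The first target is feasible and the last is known to be infeasible. After $O(\log(N\epsilon^{-1}))$ calls we have a solution for some target $\lambda$ and know that the next target is infeasible. That solution has value at least $(1-\epsilon/2)^2\ge1-\epsilon$ times the optimum. The time bounds follow because $L=O(d\log(2n)+\log\epsilon^{-1})$. ∎

## 5 Applications

**Covering with dynamic programs.** A *circuit* is an acyclic graph with one input for each coordinate, binary *sum* and *choice* gates, and one output. Associate a polytope with each node. An input has its unit vector, a sum gate has the Minkowski sum of its arguments, and a choice gate has the convex hull of their union. The circuit *generates* the polytope of its output.

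Evaluating choice gates as maxima maximizes a linear function over this polytope, and evaluating them as minima minimizes it. Many optimization subroutines, such as those for knapsacks and paths of bounded length, have this form. The number of vertices can be exponential in the size of the circuit.

**Theorem 5.1** Let $X$ and $Y$ be generated by circuits of depth at most $d\ge1$, and let $R$ be a nonnegative matrix. Let $N$ be the total size of the circuits and $R$. For $0<\epsilon\le1/2$, in $O^*(Nd^3\epsilon^{-2})$ time we can deterministically find $x\in X$ such that
$$\min_{y\in Y}x^tRy\ge(1-\epsilon)\max_{x'\in X}\min_{y\in Y}(x')^tRy.$$

*Proof:* Introduce a nonnegative variable for each wire of the circuit for $X$. The *supply* of a node is the total on the wires that carry its value to other gates; the output has supply 1. Impose these constraints.

- At a choice gate, the two argument wires sum to at most the supply.
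- At a sum gate, each argument wire is at most the supply.
- At input $j$, a variable $x_j$ is at most the supply.

A solution in which all these constraints are tight is determined by the proportions used at the choice gates. It has $x\in X$, by induction on the circuit. Conversely, every vertex of $X$ arises in this way: take a linear function maximized only there, and let each choice gate select a maximizing argument. By convexity, all of $X$ arises. Moreover, every solution is dominated by a tight one with the same proportions, which can be computed in linear time.

Next introduce a nonnegative variable for each node of the circuit for $Y$. At input $k$ it is at most $(R^tx)_k$. At a sum gate it is at most the sum of its arguments, and at a choice gate it is at most each argument. For fixed $x$, the largest possible value at the output is $\min_{y\in Y}x^tRy$, which is nondecreasing in $x$.

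Maximizing the output variable is a MULTISTAGE program of size $O(N)$ with at most $2d+2$ stages. Apply Theorem 4.2, and pass to a dominating tight solution. ∎

When $Y$ is a simplex, Theorem 5.1 solves the fractional covering problem over $X$.

**Games in extensive form.** Consider a two-player zero-sum game with chance moves and perfect recall, given by a tree with $N$ nodes. Standard bounds for iterative methods, such as that of [25], allow the number of passes over the tree to grow with the number of information sets. Sampling methods [2] give nearly linear bounds for additive error, with a polynomial dependence on the depth. We obtain a deterministic bound for relative error and arbitrary depth.

**Theorem 5.2** If the payoffs to the maximizing player are nonnegative and $0<\epsilon\le1/2$, a strategy that guarantees $1-\epsilon$ times the value can be found deterministically in $O^*(N\epsilon^{-2})$ time.

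*Proof:* In the sequence form [13], the value is $\max_{x\in X}\min_{y\in Y}x^tRy$. Here $X$ and $Y$ are the polytopes of realization plans, and $R\ge0$ has at most $N$ nonzeros. For a real vector $c$, the maximum of $cx$ over $X$ is $V_\emptyset$, where

$$V_\sigma=c_\sigma+\sum_I\max_aV_{(I,a)}.$$

The sum is over the player's information sets $I$ whose preceding sequence is $\sigma$, and $a$ ranges over the actions at $I$. This is a formula of size $O(N)$ over the semiring $(\max,+)$.

Tree contraction [3, 17] converts a formula of size $s$ over a commutative semiring, in nearly linear time, into an equivalent circuit of size $O(s)$ and depth $O(\log s)$. The new circuit computes the same support function, so it generates $X$. The same construction applies to $Y$. Now use Theorem 5.1 with $d=O(\log N)$. ∎

Feige & Kilian [8] showed that approximating the value of such games, when they have exponential size and an efficient referee, captures EXP. A uniform parallel version of Theorem 5.2 with polylogarithmic running time would therefore imply PSPACE = EXP. Packing and covering problems, in contrast, do admit such parallel algorithms [16, 23].

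**Constrained Markov decision problems.** Suppose that the states are arranged in layers $1,\dots,H$, and that $e$ is an initial distribution on layer 1. Each state $s$ has a nonempty set $\mathcal A(s)$ of actions, with $n$ actions in all. Action $a$ leads to state $s$ of the next layer with probability $T_{sa}$, where $\sum_sT_{sa}\le1$. The vectors of probabilities with which policies use the actions are exactly the vectors $x\ge0$ such that

$$\sum_{a\in\mathcal A(s)}x_a=e_s+\sum_aT_{sa}x_a\qquad\text{for all }s.\tag{5}$$

They lie in $[0,1]^n$. We impose $m$ side constraints $f_i(x)\le g_i(x)$ as in GENERAL. These may bound expected costs, require expected rewards, or compare two expectations.

**Theorem 5.3** For $0<\epsilon,\delta\le1/2$, we can either find a policy satisfying (1), or prove that no policy satisfies the side constraints exactly. This takes $O^*(NLH^2\epsilon^{-2})$ time deterministically, or $O^*(NL+(m+n)LH^2\epsilon^{-2})$ expected time.

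*Proof:* Write each equation of (5) as two inequalities; these have scale 1. Apply Theorem 3.1 to them and the side constraints, with $\epsilon'=\epsilon/(6H)$ and $\delta'=\delta/(5n^2)$. If the system is infeasible, we are done.

Otherwise let $x$ be the output. At each state choose action $a$ with probability $\pi_a$ proportional to $x_a$, or arbitrarily if these values are all zero. Let $\bar x$ be the solution of (5) for this policy. For $a\in\mathcal A(s)$ define
$$\zeta_a=\pi_a\Big(\delta'+\sum_{a'}T_{sa'}\zeta_{a'}\Big).$$
This is the flow caused by injecting $\delta'$ at every state, so $\sum_a\zeta_a\le n^2\delta'$.

We claim that for every action $a$ in layer $h$,

$$\bar x_a\le(1+\epsilon')^h(x_a+\zeta_a),\qquad x_a\le(1+\epsilon')^h(\bar x_a+\zeta_a).$$

Indeed, by induction on $h$ and the approximate form of (5),

$$\bar x_a=\pi_a(e+T\bar x)_s\le(1+\epsilon')^{h-1}\pi_a(e+Tx+T\zeta)_s\le(1+\epsilon')^h(x_a+\zeta_a),$$

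$$x_a\le\pi_a\big((1+\epsilon')(e+Tx)_s+\delta'\big)\le(1+\epsilon')^h(\bar x_a+\zeta_a).$$

Apply the first bound to $f_i$, then the approximate side constraint at $x$, and then the second bound to $g_i$. This gives

$$f_i(\bar x)\le(1+\epsilon')^{3H}\big(g_i(\bar x)+3n^2\delta'w_i\big)\le(1+\epsilon)g_i(\bar x)+\delta w_i.\qquad∎$$

**Linear separation.** Given nonzero vectors $a_1,\dots,a_m\in\mathbf R^n$, we seek $v$ with $a_iv>0$ for all $i$. Margin-based algorithms, including the sublinear ones of [6, 12], are designed for a particular pair of dual norms. The following result does not require a choice of norms.

**Theorem 5.4** Let $0<\epsilon,\delta\le1/2$, and suppose that some $v\in[-1,1]^n$ satisfies

$$a_iv\ge\epsilon\sum_j|a_{ij}v_j|+\delta\|a_i\|_\infty,\qquad i=1,\dots,m.$$

Then a vector $v'$ with $a_iv'>0$ for all $i$ can be found within the time bounds of Theorem 3.1.

*Proof:* Use variables $x,x'\in[0,1]^n$. Writing $a_i^+$ and $a_i^-$ for the positive and negative parts of $a_i$, put

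$$f_i=a_i^-x+a_i^+x'+\tfrac\delta4\|a_i\|_\infty,\qquad g_i=a_i^+x+a_i^-x'.$$

The scale is $w_i=\|a_i\|_\infty$. At $(x,x')=(v^+,v^-)$, the hypothesis gives $(1+\epsilon)f_i+(\delta/2)w_i\le g_i$. By Corollary 3.2 we can find a point with $f_i\le g_i$ for all $i$. Then $v'=x-x'$ satisfies $a_iv'\ge\delta w_i/4>0$. ∎

For example, suppose that $a_iv\ge\gamma\|a_i\|_q\|v\|_{q'}$ for all $i$, for some $v\ne0$ and some conjugate exponents $q,q'$. By Hölder's inequality, the hypothesis holds with $\epsilon=\delta=\gamma/2$. If this margin appears only after the coordinates are rescaled by unknown factors in $[1,V]$, it holds with $\epsilon=\gamma/2$ and $\delta=\gamma/(2V)$. The algorithm needs to know neither the exponents nor the rescaling, and its running time grows only logarithmically with $V$.
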